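# METRIC REGULARITY AND NEWTON'S METHOD UNDER LARGE SET-VALUED PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum of two set-valued mappings with closed graphs between arbitrary Banach spaces, when the second one need not have a small Lipschitz constant. Its increments are instead described, up to a relative error $L$, by a convex set $\mathcal T$ of linear operators which is compact in the weak operator topology. The first mapping is assumed to be metrically regular, with a fixed constant $\kappa$ and on a fixed neighborhood, after any element of $\mathcal T$ is added to it. We introduce a measure of non-separability $\rho(\mathcal T)$ and prove that, if $\kappa(L+\rho(\mathcal T))<1$, the sum is hemiregular with the constant $\kappa/(1-\kappa(L+\rho(\mathcal T)))$. Under a diameter condition it is metrically regular with this constant, which is optimal. When the domain space and the dual of the range space are separable, the sets $\mathcal T$ for which hemiregularity always follows in the case $L=0$ are exactly those with $\rho(\mathcal T)=0$. We deduce the existence of (super-)linearly convergent Newton sequences for approximations whose errors are not small in the Lipschitz sense.

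**Key words.** metric regularity, set-valued perturbation, pre-derivative, non-Asplund space, generalized equation, Newton method

**AMS subject classifications.** 49J52, 49J53, 46B20, 90C30

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $\Psi,F:X\rightrightarrows Y$. The problem behind this paper is the inclusion
$$0\in\Psi(x)+F(x).\tag{1.1}$$
Adly, Cibulka and Ngai [1] approach it through mappings $A_k:X\times X\rightrightarrows Y$ and the iteration
$$0\in A_k(x_{k+1},x_k)+F(x_{k+1}),\qquad k\in\mathbb N_0:=\{0,1,2,\dots\}.\tag{1.2}$$

Their analysis rests on a stability theorem [1, Theorem 3.2]. Suppose that $\Phi$ and $G$ have closed graphs, that $\Phi$ is metrically regular with a constant $\kappa$, and that $G$ is Lipschitz with a constant $L<1/\kappa$. If the value of $G$ at the reference point has small diameter, then $\Phi+G$ is metrically regular with the constant $\kappa/(1-\kappa L)$. Without the diameter condition the sum is still hemiregular [1, Theorem 3.4]. Later versions and proofs of these statements [2, 7, 12] keep the requirement $\kappa L<1$.

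A larger perturbation can be handled when its increments are described by a set $\mathcal T$ of linear operators. This idea is formalized by the pre-derivatives of Ioffe [13] and, for set-valued mappings, of Pang [19]. The published results closest to ours fall into three groups.

* Páles [18] proved an open mapping theorem for a function approximated by a convex set of surjective operators with a small measure of non-compactness. For related results, including set-valued ones, see [6, 14].
* Cibulka, Dontchev and Veliov [5] treated the sum of a *single-valued* function and a set-valued mapping. Their estimate involves the measure of non-compactness of $\mathcal T$. It also needs a continuous selection or convexity property of the inverses of the partial linearizations.
* When both spaces are Asplund, sums can be treated by coderivative calculus [16, 17]. This excludes $\ell^1$, $C[0,1]$, $L^1$ and $L^\infty$.

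We allow arbitrary Banach spaces and arbitrary set-valued $\Phi$ and $G$ with closed graphs. We assume that a convex set $\mathcal T$, compact in the weak operator topology, describes the increments of $G$ up to a relative error $L$. We also assume that the mappings $\Phi+H(\cdot-\bar x)$, $H\in\mathcal T$, are metrically regular with a common constant $\kappa$ on a common neighborhood. Theorem 3.2 then gives both conclusions of [1], the first one under a diameter condition, with the constant
$$\tau=\frac{\kappa}{1-\kappa(L+\rho(\mathcal T))},\qquad\text{provided that }\ \kappa(L+\rho(\mathcal T))<1.\tag{1.3}$$

The number $\rho(\mathcal T)$ vanishes for every norm-separable $\mathcal T$, however large its diameter. Such a set need not be compact in the norm or in the weak topology of $\mathcal L(X,Y)$. The theorems of [1] correspond to $\mathcal T=\{0\}$.

Section 2 contains the definitions and tools, and Section 3 the stability theorem. In Section 4 we show that (1.3) is optimal. We also prove there that, for separable $X$ and $Y^*$, the condition $\rho(\mathcal T)=0$ is necessary and sufficient for hemiregularity to follow for every $\kappa$ when $L=0$. Section 5 applies the result to (1.2).

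## 2. Mathematical background

We write $\mathbb B(x,r)$ for an open ball, $\mathbb B_X$ for the closed unit ball of $X$, and $d(x,K)$ for the distance from $x$ to $K$, with $d(x,\emptyset)=+\infty$.

A mapping $S:X\rightrightarrows Y$ is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}S$ with a constant $\kappa>0$ on a neighborhood $U\times V$ of this point if
$$d(x,S^{-1}(y))\le\kappa\, d(y,S(x))\quad\text{for all }(x,y)\in U\times V.$$
It is *hemiregular* there with the constant $\kappa$ if $d(\bar x,S^{-1}(y))\le\kappa\|y-\bar y\|$ for all $y$ near $\bar y$.

For $\mathcal T\subset\mathcal L(X,Y)$, $h\in X$ and $y^*\in Y^*$, put
$$\mathcal Th:=\{Hh:H\in\mathcal T\},\qquad \mathcal T^*y^*:=\{H^*y^*:H\in\mathcal T\}.$$
We call $\mathcal T$ *admissible* if it is non-empty, convex and compact in the weak operator topology. In this case $\mathcal T$ is bounded, each $\mathcal Th$ is weakly compact, and each $\mathcal T^*y^*$ is weak\* compact.

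**Definition 2.1.** For an admissible set $\mathcal T$, let
$$\rho(\mathcal T):=\inf_{(H_j)}\ \sup_{H\in\mathcal T,\ \|y^*\|\le1}\ \inf_{j\in\mathbb N}\|(H-H_j)^*y^*\|,\tag{2.1}$$
where the outer infimum is taken over all sequences $(H_j)_{j\in\mathbb N}$ in $\mathcal T$.

The outer infimum is attained, because countably many sequences can be merged into one. Note that the index $j$ may depend on $y^*$ as well as on $H$.

**Lemma 2.2.** *An admissible set $\mathcal T$ satisfies $\rho(\mathcal T)=0$ in each of the following cases:*

(i) *$\mathcal T$ is norm-separable;*

(ii) *$Y^*$ is separable and each $\mathcal T^*y^*$ is norm-separable;*

(iii) *$X$ and $Y$ are separable and each $\mathcal T^*y^*$ is weakly compact, the latter being automatic for reflexive $X$.*

*Proof.* Case (i) is immediate.

In case (ii), let $(y_n^*)$ be dense in $\mathbb B_{Y^*}$. Choose a countable $\mathcal D\subset\mathcal T$ such that $\mathcal D^*y_n^*$ is dense in $\mathcal T^*y_n^*$ for every $n$. Since $\mathcal T$ is bounded, $\mathcal D^*y^*$ is dense in $\mathcal T^*y^*$ for every $y^*$.

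In case (iii), the bounded set $\mathcal T$ has a countable subset $\mathcal D$ which is dense in the strong operator topology. We may assume that $\mathcal D$ is closed under rational convex combinations. Then $\mathcal D^*y^*$ is weak\* dense in $\mathcal T^*y^*$. The weak and weak\* topologies agree on the latter set, so Mazur's theorem gives norm density. $\square$

We use two classical results. The first is Ekeland's principle [9].

**Theorem 2.3.** *Let $(\Omega,D)$ be a complete metric space, and let $E:\Omega\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded below and finite at $\omega_0$. For each $\varepsilon>0$ there is $\omega\in\Omega$ with $E(\omega)\le E(\omega_0)$ and $E(\omega')\ge E(\omega)-\varepsilon D(\omega,\omega')$ for all $\omega'\in\Omega$.*

The second combines the factorization theorem of Davis, Figiel, Johnson and Pełczyński [8] with the existence of an equivalent Fréchet smooth norm on every reflexive space [20].

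**Theorem 2.4.** *For each weakly compact $W\subset Y$ there are a Banach space $R$, whose squared norm is Fréchet differentiable, and $J\in\mathcal L(R,Y)$ such that $W\subset J(\mathbb B_R)$.*

## 3. Stability of metric regularity under large perturbations

The hypotheses of this section are as follows.

**Assumption (A).** The mappings $\Phi,G:X\rightrightarrows Y$ have closed graphs, $(\bar x,\bar y)\in\operatorname{gph}\Phi$, $\bar z\in Y$, and $\mathcal T\subset\mathcal L(X,Y)$ is admissible. The constants $\kappa,a,b>0$ and $L\ge0$ are such that

(A.1) for each $H\in\mathcal T$, the mapping $\Phi_H:=\Phi+H(\cdot-\bar x)$ is metrically regular at $(\bar x,\bar y)$ with the constant $\kappa$ on $\mathbb B(\bar x,a)\times\mathbb B(\bar y,b)$;

(A.2) for all $x,x'\in\mathbb B(\bar x,a)$ and $z\in G(x)\cap\mathbb B(\bar z,b)$,
$$d\big(z,\,G(x')+\mathcal T(x-x')\big)\le L\|x-x'\|.$$

We put $M:=\sup_{H\in\mathcal T}\|H\|$ and $\rho:=\rho(\mathcal T)$.

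Condition (A.1) lets us make a step in $\operatorname{gph}\Phi$ adapted to any chosen $H$. The difficulty is that (A.2) supplies its operator only after the step has been made. Moreover, the available steps need not depend continuously on $H$ or on the base point.

We therefore let the argument of $G$ lag behind that of $\Phi$. For each operator $H_j$ from (2.1), we keep one short step which has been made in $\operatorname{gph}\Phi$ but only partly followed by $G$. At least one of these steps can always be followed further at a small cost. Keeping a separate error variable for each predicted operator is an idea borrowed from approachability and calibrated forecasting [4, 10].

**Lemma 3.1.** *Let (A) hold with $\bar x=0$ and $\bar y=\bar z=0$. Let $\kappa'>\kappa$ and $\lambda>\kappa'(L+\rho)$. Suppose that $w_0\in\Phi(x_0)$, $z_0\in G(x_0)$, $y\in Y$ and $r:=\|y-w_0-z_0\|$ satisfy*
$$\|x_0\|+\kappa'r<a,\qquad \|y\|+\|z_0\|+M\|x_0\|+(1+2\kappa'M+\lambda)r<b.\tag{3.1}$$
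*Then there are $x_1\in X$, $w_1\in\Phi(x_1)$ and $z_1\in G(x_1)$ such that*
$$\|x_1-x_0\|\le\kappa'r,\qquad\|z_1-z_0\|\le(\kappa'M+\lambda)r,\qquad\|y-w_1-z_1\|\le\lambda r.\tag{3.2}$$

*Proof.* We may assume that $r>0$. Put $v:=(y-w_0-z_0)/r$. Fix $\mu,\nu$ with $\kappa'(L+\rho)<\mu<\nu<\lambda$, and then $\varepsilon\in(0,1)$ so small that
$$\begin{aligned}
&\|x_0\|+\kappa'(1+\varepsilon)r<a, &&\gamma:=\mu-\kappa'L-3\varepsilon>\kappa'\rho,\\
&\nu-\mu>\varepsilon\big(\kappa'(1+M)+3\big), &&\lambda-\nu>\varepsilon\big(\kappa'(2M+L)+2\big).
\end{aligned}\tag{3.3}$$
Let $(H_j)$ attain the infimum in (2.1). Set $t_j:=2^{-j}\varepsilon r$ for $j\ge1$, so that $\sum_jt_j=\varepsilon r$.

*Step 1. Moving in the graph of $\Phi$.* Let $P$ be the set of all $(x,m,s)\in X\times Y\times[0,r]$ with
$$\|x-x_0\|\le\kappa's,\qquad\|m-z_0\|\le\kappa'Ms,\qquad w_0+z_0+sv-m\in\Phi(x).$$
This set is closed and contains $(x_0,z_0,0)$. We claim that, for $(x,m,s)\in P$, $H\in\mathcal T$ and $0<t\le r-s$, there is $h\in X$ with
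$$\|h\|\le\kappa't\quad\text{and}\quad(x+h,\ m+Hh,\ s+t)\in P.\tag{3.4}$$

To see this, put
$$y':=w_0+z_0+(s+t)v-m+Hx=y-(r-s-t)v-m+Hx.$$
By (3.1), $\|x\|<a$ and $\|y'\|<b$. Also $d(y',\Phi_H(x))\le t$. Hence (A.1) yields $h$ with $\|h\|\le\kappa't$ and $y'\in\Phi_H(x+h)$, which gives (3.4).

*Step 2. The distance to $G$.* For $u\in\mathbb B(0,a)$ and $n\in Y$, define
$$\varphi(u,n):=d\big(n,\ G(u)\cup(Y\setminus\mathbb B(0,b))\big).$$
This function is $1$-Lipschitz in $n$. By (A.2), it is $(M+L)$-Lipschitz in $u$.

If $\|n\|+\varphi(u,n)<b$, then $\varphi(u,n)=d(n,G(u)\cap\mathbb B(0,b))$. In that case (A.2) gives
$$\inf_{H\in\mathcal T}\varphi(u+h,n+Hh)\le\varphi(u,n)+L\|h\|\quad\text{whenever }\|u+h\|<a.\tag{3.5}$$

*Step 3. An auxiliary minimization problem.* For each $j$ and each $h\in\kappa't_j\mathbb B_X$, Theorem 2.4 provides a space $R_{j,h}$ and an operator $J_{j,h}\in\mathcal L(R_{j,h},Y)$ with
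$$\mathcal Th-H_jh\subset J_{j,h}(t_j\mathbb B_{R_{j,h}}).\tag{3.6}$$
The function $q_{j,h}(\xi):=\|J_{j,h}\|^2\|\xi\|^2/(4\varepsilon t_j)$ is Fréchet differentiable, and
$$\|J_{j,h}\xi\|\le q_{j,h}(\xi)+\varepsilon t_j.\tag{3.7}$$

Let $\Omega_j$ consist of the triples $(h,\theta,\xi)$ with $\|h\|\le\kappa't_j$, $\theta\in[0,1]$ and $\xi\in R_{j,h}$. Here $\theta$ represents the fraction of the step $h$ not yet followed by $G$. Define
$$D_j\big((h,\theta,\xi),(h',\theta',\xi')\big):=
\begin{cases}\min\{t_j,\ t_j|\theta-\theta'|+\|\xi-\xi'\|\}&\text{if }h=h',\\ t_j&\text{if }h\ne h'.\end{cases}$$
This metric is complete, since $h$ is eventually constant along any Cauchy sequence. Consequently $\Omega:=P\times\prod_j\Omega_j$ is complete under
$$D:=\|x-x'\|+\|m-m'\|+|s-s'|+\sum_jD_j.$$

For $\omega=(x,m,s,(h_j,\theta_j,\xi_j)_j)\in\Omega$, abbreviate $R_j:=R_{j,h_j}$, $J_j:=J_{j,h_j}$ and $q_j:=q_{j,h_j}$. Put
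$$u:=x-\sum_j\theta_jh_j,\qquad n:=m-\sum_j\theta_jH_jh_j+\sum_jJ_j\xi_j,$$
$$E(\omega):=\varphi(u,n)+\sum_jq_j(\xi_j)+\mu\sum_j\theta_jt_j-\nu s.$$
By (3.3), $\|u\|<a$. If $\sum_jq_j(\xi_j)<\infty$, the last series in $n$ converges absolutely by (3.7). Otherwise we set $E(\omega):=+\infty$.

Clearly $E\ge-\nu r$. To check lower semicontinuity, define $E_N$ by truncating the series $\sum_jJ_j\xi_j$ and $\sum_jq_j(\xi_j)$ at $j=N$ and subtracting $\varepsilon\sum_{j>N}t_j$. The other series converge uniformly on $\Omega$, so $E_N$ is continuous. By (3.7), $E_N$ is non-decreasing in $N$, and its pointwise limit is $E$. Thus $E$ is lower semicontinuous.

The function $E$ vanishes when $(x,m,s)=(x_0,z_0,0)$ and all the triples are zero. By Theorem 2.3, there is $\omega\in\Omega$ with $E(\omega)\le0$ and
$$E(\omega')-E(\omega)\ge-\varepsilon D(\omega,\omega')\quad\text{for all }\omega'\in\Omega.\tag{3.8}$$
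From now on all the symbols refer to this $\omega$.

We have $\varphi(u,n)+\sum_jq_j(\xi_j)\le\nu r$. Hence (3.7) gives
$$\varphi(u,n)+\|n-m\|\le\big(\nu+\varepsilon(\kappa'M+1)\big)r.$$
Since $\|x-u\|\le\kappa'\varepsilon r$, Step 2 and (3.3) yield
$$\varphi(x,m)<(\lambda-\varepsilon)r.\tag{3.9}$$
By (3.1), $\|m\|+\lambda r<b$. Therefore
$$\|n\|+\varphi(u,n)<b\quad\text{and}\quad\|m\|+\varphi(x,m)<b.\tag{3.10}$$

*Step 4. We show that $s>(1-\varepsilon)r$.* Suppose not. Then $s+t_j\le r$ for all $j$.

First, every $\theta_j$ is positive. Indeed, if $\theta_j=0$, take $h$ from (3.4) with $H=H_j$ and $t=t_j$. Form $\omega'$ by replacing $(x,m,s)$ with $(x+h,m+H_jh,s+t_j)$ and the $j$th triple with $(h,1,0)$. This leaves $u$ unchanged and replaces $n$ with $n-J_j\xi_j$. By (3.7),
$$E(\omega')-E(\omega)\le(\varepsilon+\mu-\nu)t_j,\qquad D(\omega,\omega')\le\big(\kappa'(1+M)+2\big)t_j.$$
In view of (3.3), this contradicts (3.8).

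Next, let $\xi_j^*:=q_j'(\xi_j)$, and let $(\zeta_j)$, $\zeta_j\in R_j$, be finitely supported. Replace $\xi_j$ with $\xi_j-t\zeta_j$ in (3.8), divide by $t$ and let $t\downarrow0$. We obtain
$$\sum_j\langle\xi_j^*,\zeta_j\rangle\le\Big\|\sum_jJ_j\zeta_j\Big\|+\varepsilon\sum_j\|\zeta_j\|.$$
Equip the product of $Y$ and the algebraic direct sum of the $R_j$ with the norm $\|y'\|+\varepsilon\sum_j\|\zeta_j\|$. The left-hand side above is a functional of norm at most one on the subspace of pairs $(\sum_jJ_j\zeta_j,(\zeta_j))$. Extend it by the Hahn–Banach theorem, and let $y^*$ be the restriction of the extension to $Y$. Then $\|y^*\|\le1$ and
$$|\langle\xi_j^*,\zeta\rangle-\langle y^*,J_j\zeta\rangle|\le\varepsilon\|\zeta\|\quad\text{for all }j\text{ and }\zeta\in R_j.\tag{3.11}$$

Now let $(\alpha_j)$ be a finitely supported sequence of non-negative numbers. Put $h:=\sum_j\alpha_jh_j$ and $\Lambda:=\sum_j\alpha_jt_j$, so that $\|h\|\le\kappa'\Lambda$. For small $t>0$, (3.5) and (3.10) provide $H^t\in\mathcal T$ with
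$$\varphi(u+th,\ n+tH^th)\le\varphi(u,n)+t\kappa'L\Lambda+t^2.$$
By (3.6), there are $\zeta_j^t\in t_j\mathbb B_{R_j}$ with $J_j\zeta_j^t=(H^t-H_j)h_j$.

Form $\omega^t$ by replacing each $\theta_j$ with $\theta_j-t\alpha_j$ and each $\xi_j$ with $\xi_j+t\alpha_j\zeta_j^t$. Since all $\theta_j$ are positive, $\omega^t\in\Omega$ for small $t$. The pair $(u,n)$ becomes exactly $(u+th,n+tH^th)$, and $D(\omega,\omega^t)\le2t\Lambda$.

The vectors $\zeta_j^t$ are bounded, and only finitely many indices are involved. Thus (3.8), the Fréchet differentiability of $q_j$, and (3.11) imply
$$-2\varepsilon t\Lambda\le t\Big((\kappa'L+\varepsilon-\mu)\Lambda+\sum_j\alpha_j\langle y^*,(H^t-H_j)h_j\rangle\Big)+o(t).$$
Dividing by $t$ and letting $t\downarrow0$, we get
$$\max_{H\in\mathcal T}\sum_j\alpha_jc_j(H)\ge0,\qquad\text{where }c_j(H):=\langle y^*,(H-H_j)h_j\rangle-\gamma t_j.\tag{3.12}$$

The functions $c_j$ are affine and continuous in the weak operator topology. For each $N$, the compact convex set $\{(c_1(H),\dots,c_N(H)):H\in\mathcal T\}$ meets $\mathbb R^N_+$, since otherwise strict separation would contradict (3.12). By compactness, a single $H\in\mathcal T$ satisfies $c_j(H)\ge0$ for all $j$. As $\|h_j\|\le\kappa't_j$, it follows that
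$$\inf_j\|(H-H_j)^*y^*\|\ge\gamma/\kappa'>\rho.$$
This contradicts the choice of $(H_j)$.

*Step 5. Conclusion.* Put $x_1:=x$ and $w_1:=w_0+z_0+sv-m\in\Phi(x_1)$. By (3.9) and (3.10), there is $z_1\in G(x_1)$ with $\|z_1-m\|<(\lambda-\varepsilon)r$. The first two inequalities in (3.2) follow from the definition of $P$. The third follows from Step 4, because $y-w_1-z_1=(r-s)v+m-z_1$. $\square$

The classical Lyusternik–Graves iteration [11] turns this lemma into our main result.

**Theorem 3.2.** *Let $X$ and $Y$ be Banach spaces. Suppose that (A) holds and that $\kappa(L+\rho)<1$. Set*
$$\tau:=\frac{\kappa}{1-\kappa(L+\rho)},\qquad\sigma:=\tau\Big(\frac1\kappa+2M\Big).$$

(i) *Let $w\in\Phi(x)$, $z\in G(x)$, $y\in Y$ and $r:=\|y-w-z\|$ satisfy*
$$\|x-\bar x\|+\tau r<a,\qquad\|y-\bar y-\bar z\|+\|z-\bar z\|+M\|x-\bar x\|+\sigma r<b.\tag{3.13}$$
*Then $d(x,(\Phi+G)^{-1}(y))\le\tau r$.*

(ii) *Let $\bar z\in G(\bar x)$, and let $\beta>0$ satisfy $\tau\beta\le a$ and $(1+\sigma)\beta\le b$. Then*
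$$d(\bar x,(\Phi+G)^{-1}(y))\le\tau\,d(y,\Phi(\bar x)+\bar z)\quad\text{for all }y\in\mathbb B(\bar y+\bar z,\beta).$$
*In particular, $\Phi+G$ is hemiregular at $(\bar x,\bar y+\bar z)$ with the constant $\tau$.*

(iii) *Let $\bar z\in G(\bar x)$ and $\operatorname{diam}G(\bar x)\le\eta$, and suppose that the inequality in (A.2) holds for every $z\in G(x)$. Let $\alpha,\beta>0$ satisfy*
$$2\alpha+\tau\beta\le a,\qquad\eta+(1+\sigma)\beta+(4M+L+1/\kappa)\alpha\le b.\tag{3.14}$$
*Then $\Phi+G$ is metrically regular at $(\bar x,\bar y+\bar z)$ with the constant $\tau$ on $\mathbb B(\bar x,\alpha)\times\mathbb B(\bar y+\bar z,\beta)$.*

*Proof.* After translations, we may assume that $\bar x=0$ and $\bar y=\bar z=0$.

(i) For $\kappa'>\kappa$ and $\lambda\in(\kappa'(L+\rho),1)$, put
$$\tau':=\frac{\kappa'}{1-\lambda},\qquad\sigma':=\frac{1+2\kappa'M}{1-\lambda}.$$
These numbers tend to $\tau$ and $\sigma$ as $\kappa'\to\kappa$ and $\lambda\to\kappa(L+\rho)$. Choose $\kappa'$ and $\lambda$ so that (3.13) remains true with $\tau'$ and $\sigma'$.

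Starting from $(x_0,w_0,z_0):=(x,w,z)$, apply Lemma 3.1 repeatedly, and write $r_k:=\|y-w_k-z_k\|$. By (3.2), neither of the quantities
$$\|x_k\|+\tau'r_k\qquad\text{and}\qquad\|y\|+\|z_k\|+M\|x_k\|+\sigma'r_k$$
increases with $k$. They therefore stay below $a$ and $b$, respectively. Since $\tau'\ge\kappa'$ and $\sigma'\ge1+2\kappa'M+\lambda$, condition (3.1) holds at every step.

We have $r_k\le\lambda^kr$. By (3.2), the sequences $(x_k)$ and $(z_k)$ converge, say to $x_\infty$ and $z_\infty$. Then $w_k\to y-z_\infty$. Both graphs are closed, so $y\in\Phi(x_\infty)+G(x_\infty)$. Moreover, $\|x_\infty-x\|\le\tau'r$. Letting $\tau'\to\tau$ proves (i).

(ii) We have $d(y,\Phi(0))\le\|y\|<\beta$. Apply (i) with $x=0$, $z=0$ and any $w\in\Phi(0)$ such that $\|y-w\|<\beta$. Then take the infimum over such $w$.

(iii) Let $\|x\|<\alpha$, $\|y\|<\beta$, $w\in\Phi(x)$ and $z\in G(x)$, and put $r:=\|y-w-z\|$. It suffices to show that $d(x,(\Phi+G)^{-1}(y))\le\tau r$.

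*Case 1: $r\ge\beta+\alpha/\tau$.* By (ii), the distance is at most $\alpha+\tau\beta\le\tau r$.

*Case 2: $r<\beta+\alpha/\tau$.* The inequality in (A.2) with $x'=0$ gives $\|z\|\le\eta+(M+L)\alpha$. Hence (3.14) implies (3.13), and (i) applies. $\square$

**Remark 3.3.** (i) For $\mathcal T=\{0\}$ we have $M=\rho=0$. Parts (iii) and (ii) then give the conclusions of Theorems 3.2 and 3.4 in [1], with the same constant $\tau$. In general the Lipschitz constant of $G$ can be as large as $M+L$, and $M$ affects only the neighborhoods.

(ii) Suppose that $\mathcal T$ is norm-compact and that each $\Phi_H$ is metrically regular at $(\bar x,\bar y)$ with the same constant $\kappa_0<\kappa$, on a neighborhood depending on $H$. Then (A.1) holds for small $a$ and $b$. As in the proof of [1, Theorem 4.3], cover $\mathcal T$ by finitely many balls of radius $1/\kappa_0-1/\kappa$ centered in $\mathcal T$, and apply the case $\mathcal T=\{0\}$ at their centers.

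(iii) Let (A.1) and (A.2) hold for a convex set $\mathcal T$ which need not be admissible. Suppose that $\mathcal T$ is covered by finitely many balls of radius $\chi$ centered in $\mathcal T$. The convex hull of the centers is admissible, has $\rho=0$, and satisfies (A.2) with $L+\chi$ in place of $L$. Thus Theorem 3.2 contains estimates by the measure of non-compactness of the kind found in [5, 18]. They hold for set-valued $G$ and without any condition on the inverses $\Phi_H^{-1}$.

## 4. The role of separability

We first show that the constant in Theorem 3.2 cannot be improved.

**Example 4.1.** Let $X=\ell^1$, $Y=\mathbb R$, $\kappa>0$ and $L,\rho\ge0$. Put
$$\mathcal T:=\rho\,\mathbb B_{\ell^\infty},\qquad\Phi(x):=[-\|x\|/\kappa,+\infty),\qquad G(x):=\{(L+\rho)\|x\|\}.$$
The zero operator shows that $\rho(\mathcal T)\le\rho$. Equality holds because, for $\rho>0$, the uncountably many sequences with entries $\pm\rho$ are at mutual distance $2\rho$. Condition (A.2) holds since $\mathcal Th=[-\rho\|h\|,\rho\|h\|]$.

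To verify (A.1), let $H\in\ell^\infty$, $x\in\ell^1$ and $t>0$. Let $h=\pm te_i$, where $e_i$ is the $i$th unit vector and the sign is chosen so that $Hh\le0$. Then
$$\min\Phi_H(x+h)\le\min\Phi_H(x)-(t-2|x_i|)/\kappa.$$
Since $x_i\to0$, the mapping $\Phi_H$ is metrically regular with the constant $\kappa$ on the whole of $X\times Y$.

On the other hand,
$$(\Phi+G)(x)=\big[-(1/\kappa-L-\rho)\|x\|,\,+\infty\big).$$
If $\kappa(L+\rho)<1$, the best constant of hemiregularity at $(0,0)$ is exactly $\tau$. If $\kappa(L+\rho)\ge1$, the sum is not hemiregular there.

In a separable setting we can identify all the admissible sets which cause no loss. The construction below uses the classical passage from a non-separable dual set to a rough convex function; see [15] and [3].

**Theorem 4.2.** *Let $X$ and $Y^*$ be separable and let $\mathcal T\subset\mathcal L(X,Y)$ be admissible. The following are equivalent:*

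(a) *$\mathcal T^*y^*$ is norm-separable for every $y^*\in Y^*$;*

(b) *$\rho(\mathcal T)=0$;*

(c) *whenever (A) holds with this $\mathcal T$, with $L=0$ and with $\bar z\in G(\bar x)$, the sum $\Phi+G$ is hemiregular at $(\bar x,\bar y+\bar z)$ with the constant $\kappa$;*

(d) *under the hypotheses of (c), $\bar y+\bar z$ is always an interior point of the range of $\Phi+G$.*

*Proof.* Lemma 2.2 gives (a)$\Rightarrow$(b), Theorem 3.2 gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is clear.

Suppose that (a) fails for some $y^*$ with $\|y^*\|=1$. Then there are $\varepsilon>0$ and an uncountable set $K_0\subset\mathcal T^*y^*$ whose points are at mutual distances greater than $2\varepsilon$. Since $X$ is separable, the weak\* topology of $K_0$ has a countable base. Remove from $K_0$ all the members of this base which are countable sets. What remains is a non-empty set $K$ with no weak\* isolated point.

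Define
$$p(x):=\sup_{x^*\in K}\langle x^*,x\rangle,$$
$$\Phi(x):=\{w:\langle y^*,w\rangle\ge-p(x)\},\qquad G(x):=\{z:\langle y^*,z\rangle\ge p(x)\},$$
and let $\bar x=0$ and $\bar y=\bar z=0$. The function $p$ is Lipschitz, so both graphs are closed.

Given $x,x'\in X$, choose $H\in\mathcal T$ maximizing $\langle y^*,H(x'-x)\rangle$. Then $p(x')\le p(x)+\langle y^*,H(x'-x)\rangle$. Hence $G(x)+H(x'-x)\subset G(x')$, and (A.2) holds with $L=0$.

Now fix $H\in\mathcal T$, $x\in X$, $y\in Y$ and $\delta>0$. The set $\{x^*\in K:\langle x^*,x\rangle>p(x)-\delta\}$ is non-empty and relatively weak\* open, so it contains two points. One of them satisfies $\|x^*-H^*y^*\|>\varepsilon$. Choose a unit vector $e$ with $\langle x^*-H^*y^*,e\rangle>\varepsilon$. For $t\ge0$,
$$\langle y^*,H(x+te)\rangle-p(x+te)\le\langle y^*,Hx\rangle-p(x)+\delta-\varepsilon t.$$
We also have
$$d(y,\Phi_H(x))=\max\{0,\ \langle y^*,Hx-y\rangle-p(x)\}.$$
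Consequently $y\in\Phi_H(x+te)$ for $t=(d(y,\Phi_H(x))+\delta)/\varepsilon$. Letting $\delta\downarrow0$ proves (A.1) with $\kappa=1/\varepsilon$ and arbitrary $a,b$.

However, $(\Phi+G)(x)=\{y:\langle y^*,y\rangle\ge0\}$ for every $x$. Thus (d) fails. $\square$

**Remark 4.3.** Let $X=C[0,1]$ and $Y=\mathbb R$, and let $\mathcal T$ be the set of probability measures on an infinite compact set $S\subset[0,1]$. This set is admissible, and $G(x):=\{\max_Sx\}$ satisfies (A.2) with $L=0$. The space $X$ is not Asplund. The set $\mathcal T$ is neither norm-compact nor weakly compact, because distinct Dirac measures form an $\ell^1$-basic sequence. By Theorem 4.2, property (c) holds for $\mathcal T$ if and only if $S$ is countable.

## 5. Convergence of Newton's method

We say that $(x_k)$ converges to $\bar x$ *linearly* if $\|x_{k+1}-\bar x\|\le c_k\|x_k-\bar x\|$ with $\sup_kc_k<1$. We say that it converges *super-linearly* if this inequality holds with $c_k\to0$.

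**Standing assumptions.** The mapping $F:X\rightrightarrows Y$ has closed graph, $\bar x$ solves (1.1), and $\bar v\in\Psi(\bar x)$ satisfies $-\bar v\in F(\bar x)$.

**Theorem 5.1.** *Let $g:X\to Y$ be continuous with $g(\bar x)=\bar v$, and let $\mathcal H\subset\mathcal L(X,Y)$ be non-empty and bounded. Suppose that, for every $H\in\mathcal H$, the mapping $g+H(\cdot-\bar x)+F$ is metrically regular at $(\bar x,0)$ with the constant $\kappa$ on $\mathbb B(\bar x,a)\times\mathbb B(0,b)$. Let $\varepsilon_k,\mu_k\ge0$ satisfy*
$$\vartheta:=\sup_k\kappa(\varepsilon_k+\mu_k)<1.$$
*Assume that, for all $k\in\mathbb N_0$ and $u\in\mathbb B(\bar x,a)$,*

(i) *the mapping $G:=A_k(\cdot,u)-g$ has closed graph and satisfies (A.2) with $\bar z=0$, for some admissible $\mathcal T\subset\mathcal H$ and some $L\ge0$ such that $L+\rho(\mathcal T)\le\mu_k$, where $\mathcal T$ and $L$ may depend on $k$ and $u$;*

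(ii) *$d(\bar v,A_k(\bar x,u))\le\varepsilon_k\|u-\bar x\|$.*

*Then there are $\delta>0$, $C>0$ and $c\in[0,1)$ such that every $x_0\in\mathbb B(\bar x,\delta)$ starts a sequence satisfying (1.2) and*
$$\|x_{k+1}-\bar x\|\le\min\big\{c\|x_k-\bar x\|,\ C\,d(\bar v,A_k(\bar x,x_k))\big\}.\tag{5.1}$$
*This sequence converges linearly to $\bar x$. The convergence is super-linear if $d(\bar v,A_k(\bar x,x_k))=o(\|x_k-\bar x\|)$.*

*Proof.* Put
$$\tau_k:=\frac{\kappa}{1-\kappa\mu_k},\qquad\bar\tau:=\frac{\kappa}{1-\vartheta},\qquad\bar\sigma:=\bar\tau\Big(\frac1\kappa+2\sup_{H\in\mathcal H}\|H\|\Big).$$
Then $\tau_k\le\bar\tau$ and $\tau_k\varepsilon_k\le\vartheta$. Choose $\gamma>1$ with $c:=\gamma\vartheta<1$, and set $C:=\gamma\bar\tau$. Choose $\delta\in(0,a)$ with $\bar\tau\delta<\kappa a$ and $(1+\bar\sigma)\delta<\kappa b$.

Suppose that $x_k\in\mathbb B(\bar x,\delta)$ has been found. The mappings $\Phi:=g+F$ and $G:=A_k(\cdot,x_k)-g$ satisfy (A) with $\bar y=\bar z=0$. By (ii),
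$$d_k:=d(0,G(\bar x))=d(\bar v,A_k(\bar x,x_k))<\delta/\kappa.$$
If $d_k=0$, then $\bar v\in A_k(\bar x,x_k)$ by closedness, and we take $x_{k+1}:=\bar x$.

Otherwise, apply Theorem 3.2(i) with $x=\bar x$, $w=y=0$ and any $z\in G(\bar x)$ such that $\|z\|<\delta/\kappa$. Condition (3.13) holds by the choice of $\delta$. Taking the infimum over $z$, we obtain
$$d\big(\bar x,(A_k(\cdot,x_k)+F)^{-1}(0)\big)\le\tau_kd_k.$$
Hence (1.2) has a solution $x_{k+1}$ with $\|x_{k+1}-\bar x\|\le\gamma\tau_kd_k$.

In both cases (5.1) holds and $x_{k+1}\in\mathbb B(\bar x,\delta)$, so the construction continues. The rates follow from (5.1). $\square$

**Remark 5.2.** Let $\Psi=f$ be single-valued and continuous. The choice $g=f$ and $\mathcal H=\{0\}$ gives [1, Theorem 4.1]. Theorem 4.3 of [1] follows by taking $g\equiv f(\bar x)$, affine approximations and one-point sets $\mathcal T$. Here $\mathcal H$ is the compact set of operators at $\bar x$ from that theorem, and the common constant and neighborhood come from the first step of its proof.

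Larger sets $\mathcal T$ allow approximations which retain a non-smooth or multivalued part of $\Psi$.

**Corollary 5.3.** *Let $\Psi=\Theta\circ\psi$, where $Z$ is a Banach space, $\psi:X\to Z$ is continuously Fréchet differentiable, and $\Theta:Z\rightrightarrows Y$ has closed graph. Let an admissible $\mathcal S\subset\mathcal L(Z,Y)$ and $\ell\ge0$ satisfy*
$$d\big(v,\Theta(p')+\mathcal S(p-p')\big)\le\ell\|p-p'\|\tag{5.2}$$
*for all $p,p'$ near $\psi(\bar x)$ and all $v\in\Theta(p)$ near $\bar v$. Put $\mathcal T:=\{S\psi'(\bar x):S\in\mathcal S\}$. Suppose that the mappings $\bar v+H(\cdot-\bar x)+F$, $H\in\mathcal T$, are metrically regular at $(\bar x,0)$ with a common constant $\kappa$ on a common neighborhood, and that*
$$\kappa\big(\ell\|\psi'(\bar x)\|+\rho(\mathcal T)\big)<1.$$
*Then every $x_0$ sufficiently close to $\bar x$ starts a sequence which satisfies*
$$0\in\Theta\big(\psi(x_k)+\psi'(x_k)(x_{k+1}-x_k)\big)+F(x_{k+1})$$
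*and converges super-linearly to $\bar x$.*

*Proof.* Put $N:=\sup_{S\in\mathcal S}\|S\|$, $g\equiv\bar v$, $\mathcal H:=\mathcal T$ and $A_k(x,u):=\Theta(\psi(u)+\psi'(u)(x-u))$. The set $\mathcal T$ is admissible, and $A_k(\cdot,u)$ has closed graph. For small $a,b$ and $u\in\mathbb B(\bar x,a)$, inequality (5.2) gives (A.2) for $A_k(\cdot,u)-g$ with
$$L=\ell\|\psi'(u)\|+N\|\psi'(u)-\psi'(\bar x)\|.$$
Taking $p=\psi(\bar x)$ and $v=\bar v$ in (5.2), we also get
$$d(\bar v,A_k(\bar x,u))\le(\ell+N)\|\psi(u)+\psi'(u)(\bar x-u)-\psi(\bar x)\|=o(\|u-\bar x\|).$$
After decreasing $a$, Theorem 5.1 applies with constant sequences $(\varepsilon_k)$ and $(\mu_k)$. $\square$

**Remark 5.4.** This scheme is not covered by [1, Theorem 4.1] even on the real line. Take $F\equiv0$, $\Theta(p)=\max\{p,3p\}$, $\psi(x)=x+x^2$ and $\bar x=0$. The corollary applies with $\mathcal T=[1,3]$, $\ell=0$ and $\kappa=1$. For small $u\ne0$, the kinks of $\Psi$ and $A_k(\cdot,u)$ lie at different points. Between these points their slopes differ by almost $2$, whereas [1] requires the difference to have a Lipschitz constant below $1$.

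## 6. Concluding remarks

For perturbations described by an admissible set of operators whose partial linearizations are uniformly metrically regular, the condition $\kappa L<1$ on the full Lipschitz constant can be replaced by a condition on the remainder and on $\rho(\mathcal T)$. No smoothness of the spaces and no convexity of $\Phi$ or $G$ is needed.

Two limitations remain. First, Theorem 4.2 requires $X$ and $Y^*$ to be separable. We do not know whether its condition (a) is sufficient for a general $Y$, and we do not claim that $\rho(\mathcal T)$ is the exact loss for each individual $\mathcal T$. Second, as in [1], the results of Section 5 assert that a convergent sequence exists. They do not say that every sequence generated by (1.2) converges.
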